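# Newton's Method for a Riccati Equation of Stochastic Control Can Be Arbitrarily Slower Than the Lyapunov Iteration

Claude

*Autonomous unpublished manuscript*

We compare Newton's method for a matrix Riccati equation of stochastic control with the cheaper iteration that solves one Lyapunov equation per step. Suppose that the Fréchet derivative at the maximal solution is singular, and let $\nu$ be the index of its zero eigenvalue. For any $\theta,\rho\in(2^{-1/3},1)$, we construct an equation with $\nu=3$ and an initial guess from which Newton's method converges with rate exactly $\theta$ and the cheaper iteration with rate exactly $\rho$. The order of the matrices depends on $\theta$ and $\rho$. The initial guess is specially chosen and satisfies the usual convergence hypotheses. Under these hypotheses we also show that, in the singular case, no combination of the two iterations has a rate below $2^{-2/(\nu+1)}$, and that a double step improves the Newton iterates by a factor tending to infinity if and only if $\nu=1$.

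## 1. Introduction

We write $\mathcal H$ for the real vector space of Hermitian matrices of order $n$, with the semidefinite order and the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. The spectral norm is $\|\cdot\|$ and the Euclidean norm of a vector is $|\cdot|$. A linear operator $\mathcal L$ on $\mathcal H$ is *positive* if it preserves positive semidefiniteness, and *stable* if its spectral abscissa $\beta(\mathcal L)$ is negative. The *index* of an eigenvalue is the size of its largest Jordan block. We write $x_k\asymp y_k$ if $x_k/y_k$ lies between two positive constants for all large $k$.

The equation to be studied is

$$\mathcal R(X)=A^*X+XA+\Pi(X)+C-XDX=0,\tag{1.1}$$

where $C,D\in\mathcal H$, $D\ge0$, and $\Pi$ is a positive operator. It goes back to Wonham [10]. Its Fréchet derivative is $\mathcal R'_X(H)=(A-DX)^*H+H(A-DX)+\Pi(H)$, and Newton's method takes the form

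$$(A-DX_k)^*X_{k+1}+X_{k+1}(A-DX_k)+\Pi(X_{k+1})=-X_kDX_k-C.\tag{1.2}$$

To reduce the cost of a step, C.-H. Guo [5] proposed what we will call the *Lyapunov iteration*:

$$(A-DX_k)^*X_{k+1}+X_{k+1}(A-DX_k)+\Pi(X_k)=-X_kDX_k-C.\tag{1.3}$$

With $\Delta_k=X_k-X_{k+1}$, Taylor's formula gives

$$\mathcal R(X_{k+1})=\begin{cases}-\Delta_kD\Delta_k&\text{for (1.2)},\\-\Delta_kD\Delta_k-\Pi(\Delta_k)&\text{for (1.3)}.\end{cases}\tag{1.4}$$

**Definition 1.1.** Suppose that $\mathcal R(X)\ge0$ has a solution. A matrix $X_0\in\mathcal H$ is *admissible* if $\mathcal R(X_0)\le0$ and $\mathcal R'_{X_0}$ is stable.

The next result is due to Damm and Hinrichsen [2] for Newton's method. For (1.3) and for combinations it is Theorem 2.8 of [5] and the discussion following it.

**Theorem 1.2.** *Let $X_0$ be admissible, and let each step be either* (1.2) *or* (1.3). *Then all $X_k$ are well defined and admissible, and they decrease to a solution $X_+$ of* (1.1). *Moreover, $X_+\ge X$ whenever $\mathcal R(X)\ge0$, and $\beta(\mathcal R'_{X_+})\le0$.*

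We also need standard facts about resolvent positive operators (see [2]).

**Lemma 1.3.** *Let $\mathcal L=\mathcal R'_X$ with $X\in\mathcal H$. Then $e^{t\mathcal L}$ is positive for $t\ge0$, $(sI-\mathcal L)^{-1}$ is positive for $s>\beta(\mathcal L)$, and $\mathcal L^*(V)=\beta(\mathcal L)V$ for some nonzero $V\ge0$.*

For this $V$ we have

$$\beta(\mathcal R'_X)\langle V,X\rangle=\langle V,\mathcal R(X)-C-XDX\rangle.\tag{1.5}$$

In particular, $\mathcal R'_X$ is stable if $X\ge0$ and $\mathcal R(X)<C$.

When $\mathcal R'_{X_+}$ is invertible, Newton's method converges quadratically and (1.3) at least linearly [2, 5]. The later convergence analyses in [7, 8] also assume conditions that give a stabilizing solution. We are concerned with the *singular case*, in which $0$ is an eigenvalue of $\mathcal R'_{X_+}$. Its index will be denoted by $\nu$.

For $\Pi=0$ we have $\nu=2p-1$, where $p$ is the largest index of an eigenvalue of $A-DX_+$ on the imaginary axis. Guo and Lancaster [6] proved that, for $p=1$, Newton's method converges either quadratically or with rate $1/2$. The expected rate $2^{-1/p}$ for general $p$ also goes back to that paper. For $\Pi\ne0$, it is observed in [5] that Newton's method is typically linear and (1.3) typically sublinear, and that no singular example with quadratic convergence is known. The advice there is to change to Newton's method when (1.3) is slow, and to try a double Newton step.

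It is natural to expect that Newton's method is always at least as fast as (1.3). For one step this is true. If $X_1^N$ and $X_1^L$ are the two successors of an admissible $X_0$, then $\mathcal R'_{X_0}(X_1^L-X_1^N)=\Pi(X_1^L-X_0)\le0$, and so $X_1^N\le X_1^L$. Newton maps for Riccati equations need not preserve order, however; see [1] for the discrete-time equation.

Our main result, Theorem 4.2, shows that the expectation fails by an arbitrarily large margin. Already for $\nu=3$, the rates of the two iterations from a common admissible matrix can be prescribed independently in $(2^{-1/3},1)$, provided that $n$ is allowed to vary. It also shows that the Newton rate can depend on the initial guess, so no formula such as $2^{-1/p}$ can hold for general $\Pi$.

Newton rates close to $1$ are known for positive polynomial systems. The examples of Esparza, Kiefer and Luttenberger [3] use long chains of square roots, so that the index grows as the rate approaches $1$. We borrow a chain of length two from them, but our slow convergence has another cause: a column of the error matrix keeps changing direction. Irregular behaviour of Newton's method at singular points of general maps is studied in [4].

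Section 2 gives a lower bound for all combinations of the two iterations and determines when the double step works. Sections 3 and 4 contain the construction.

## 2. A lower bound and the double Newton step

In this section we assume the singular case and put $\mathcal L=\mathcal R'_{X_+}$ and $E_k=X_k-X_+$. Thus

$$\mathcal R(X_k)=\mathcal L(E_k)-E_kDE_k.\tag{2.1}$$

Since $\mathcal R'_{X_0}$ is stable and $\mathcal L$ is not, $D\neq0$.

**Theorem 2.1.** *In the singular case, every sequence in Theorem* 1.2 *satisfies*

$$\|X_k-X_+\|\ge c\,2^{-2k/(\nu+1)},\qquad k\ge0,$$

*where $c>0$ depends only on the equation and $X_0$. In particular, the convergence is never quadratic.*

*Proof.* The operator $\mathcal K=\lim_{s\downarrow0}s^\nu(sI-\mathcal L)^{-1}$ is nonzero and positive, and $\mathcal K\mathcal L=0$. So $V=\mathcal K^*(I)$ satisfies $V\ge0$, $V\ne0$ and $\mathcal L^*(V)=0$. Let $f_k$ be the Frobenius norm of $D^{1/2}E_kV^{1/2}$. We have $f_0>0$, since $DE_0V=0$ would imply $(\mathcal R'_{X_0})^*(V)=0$. By (1.4) and (2.1), either kind of step gives

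$$f_{k+1}^2=-\langle V,\mathcal R(X_{k+1})\rangle\ge\langle V,\Delta_kD\Delta_k\rangle.$$

The triangle inequality now yields $f_k\le2f_{k+1}$. Hence $f_k\ge2^{-k}f_0$.

Fix $k$ and write $E=E_k$ and $\epsilon=\|D\|\|E\|$. The constants below do not depend on $k$ or on the choice of steps. We have $\mathcal L(E)\le EDE\le\epsilon E$, and therefore $0\le(sI-\mathcal L)^{-1}(E)\le2E/s$ for $s\ge2\epsilon$. The function

$$h(s)=s^\nu\operatorname{tr}\big((sI-\mathcal L)^{-1}(E)\big)$$

thus satisfies $|h(s)|\le c_1\epsilon^\nu$ on $[2\epsilon,4\epsilon]$. It is the quotient of a polynomial $P$ of bounded degree by a fixed polynomial that does not vanish at $0$. Rescaling and the equivalence of norms give $|P(0)|\le c_2\max_{[2\epsilon,4\epsilon]}|P|$. As $\epsilon\le\|D\|\|E_0\|$, we get $\langle V,E\rangle=h(0)\le c_3\epsilon^\nu$. Consequently

$$4^{-k}f_0^2\le f_k^2\le\epsilon\langle V,E\rangle\le c_3\epsilon^{\nu+1}.\qquad\square$$

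**Example 2.2.** Let $\Pi=0$, $C=0$, $\theta=2^{-1/2}$, $b=\sqrt2-1$, and

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad D=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad X_k=\begin{pmatrix}\sqrt2\,b^2\theta^{3k}&b\theta^{2k}\\b\theta^{2k}&\theta^k\end{pmatrix}.$$

Then (1.2) holds for all integers $k$, and $A-DX_k$ is stable. So $X_0$ is admissible, $X_+=0$, and the bound in Theorem 2.1 is attained with $\nu=3$.

We turn to the case $\nu=1$. Let $\mathcal N$ be the null space of $\mathcal L$ and $\mathcal P$ the projection onto $\mathcal N$ along the range of $\mathcal L$.

**Lemma 2.3.** *Suppose that $\nu=1$ and that an admissible $X_0$ exists. If $H,K\in\mathcal N$ are positive semidefinite and $\mathcal P(HDH-KDK)=0$, then $H=K$.*

*Proof.* Assume that $H\ne K$. Write $H+K=FF^*$ with $F$ of full column rank, and $H-K=FGF^*$. Since $e^{t\mathcal L}$ is positive and fixes $FF^*$, the formula $e^{t\mathcal L}(FZF^*)=F\Phi_t(Z)F^*$ defines a positive semigroup $\Phi_t$. It fixes $I$ and $G$. It is therefore bounded, and its time averages converge to the projection induced by $\mathcal P$.

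Interchanging $H$ and $K$ if necessary, we may assume that the largest eigenvalue $\lambda$ of $G$ is positive. Let $x$ be a corresponding unit eigenvector, and let $V$ be the limit of the time averages of $\Phi_t^*(xx^*)$. Then $V\ge0$, $\operatorname{tr}V=1$, $\Phi_t^*(V)=V$ and $\langle V,\lambda I-G\rangle=0$. Thus $GV=\lambda V$. With $D_1=F^*DF$ we have

$$2(HDH-KDK)=F(D_1G+GD_1)F^*.$$

The hypothesis gives $0=\langle V,D_1G+GD_1\rangle=2\lambda\langle V,D_1\rangle$, and so $DFV=0$.

Let $W$ be the orthogonal projector onto the range of $V$. The matrix $\Phi_t(I-W)$ lies between $0$ and $I$ and is orthogonal to $V$. It is therefore at most $I-W$, which means that $\Phi_t(W)\ge W$. So the nonzero matrix $U=FWF^*\ge0$ satisfies $\mathcal L(U)\ge0$ and $DU=0$. Then $\mathcal R'_{X_0}(U)=\mathcal L(U)\ge0$, and Lemma 1.3 gives $U\le0$, a contradiction. □

The double Newton step from $X_k$ produces $2X_{k+1}-X_k$, whose error is $2E_{k+1}-E_k$.

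**Theorem 2.4.** *In the singular case, let $\{X_k\}$ be the Newton sequence from an admissible matrix. Then $\|2E_{k+1}-E_k\|/\|E_k\|\to0$ if and only if $\nu=1$. In particular, $\|E_{k+1}\|/\|E_k\|\to1/2$ when $\nu=1$.*

*Proof.* The first limit implies the second, which Theorem 2.1 excludes for $\nu\ge2$. Let $\nu=1$. By (1.4) and (2.1),

$$\mathcal L(E_{k+1})=E_{k+1}DE_{k+1}-\Delta_kD\Delta_k,\tag{2.2}$$

so $\operatorname{dist}(E_{k+1},\mathcal N)\le c\|E_k\|^2$. Given $0<\delta\le1/2$, there is $\eta>0$ such that, for all large $k$,

$$\operatorname{dist}(E_k,\mathcal N)\le\eta\|E_k\|\quad\Longrightarrow\quad\|2E_{k+1}-E_k\|\le\delta\|E_k\|.\tag{2.3}$$

Otherwise, by (2.2), subsequences of $E_{k+1}/\|E_k\|$ and $\Delta_k/\|E_k\|$ would converge to matrices $H\ne K$ satisfying the hypotheses of Lemma 2.3.

The premise of (2.3) holds for infinitely many $k$, for the convergence would otherwise be quadratic (as in [5, Corollary 4.2]). If it holds for a large $k$, then $\|E_{k+1}\|\ge\|E_k\|/4$ and

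$$\operatorname{dist}(E_{k+1},\mathcal N)\le4c\|E_k\|\|E_{k+1}\|\le\eta\|E_{k+1}\|.$$

It therefore holds for all large $k$. □

Thus, for $\nu=1$, no combination of the two iterations has a better rate than Newton's method.

## 3. A periodic solution of the scaled Newton equations

Let $g\in\mathbb R^m$ be nonzero, and let $S_0,S_1,S_2$ be real positive definite matrices of order $m$. We define an equation of order $3(m+2)$ with $C=0$, called the *basic equation*. The matrices $A$ and $D$ are block diagonal, each with three equal blocks, namely

$$\begin{pmatrix}0&g^T&0\\0&0&0\\0&0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0&0\\0&I_m&0\\0&0&1\end{pmatrix}.$$

The three diagonal blocks of a matrix will be called *cells* and numbered modulo $3$. Let $a^{(j)}$ and $u^{(j)}$ be the first and last diagonal entries of cell $j$ of $X$. We let $\Pi(X)$ be block diagonal, with cell $j$ equal to

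$$\operatorname{diag}\Big(0,\ \sum_{l=0}^2u^{(j+l)}S_l,\ a^{(j)}\Big).$$

This operator has the form $\Pi(X)=\sum_iB_i^TXB_i$ with real matrices $B_i$.

We call $X$ *structured* if it is real and block diagonal with cells of the form

$$\begin{pmatrix}a&b^T&0\\b&Q&0\\0&0&u\end{pmatrix}.$$

For structured $X_k$ and $X_{k+1}$, with primes marking the entries of $X_{k+1}$, equation (1.2) reads in cell $j$

$$\begin{aligned}2b^Tb'&=|b|^2,\\Qb'+(Q'-Q)b&=a'g,\\QQ'+Q'Q-Q^2&=\textstyle\sum_l(u')^{(j+l)}S_l+g(b')^T+b'g^T,\\2uu'-u^2&=a'.\end{aligned}\tag{3.1}$$

By the first equation, $|b'|/|b|=1/(2\cos\varphi)$, where $\varphi$ is the angle between $b$ and $b'$. We will slow Newton's method down by keeping this angle from tending to zero.

At step $k$, replace $(a,b,Q,u)$ by $(\theta^{4k}a,\theta^{3k}b,\theta^kQ,\theta^{2k}u)$. After cancellation, $k$ appears only in a factor $\theta^{k+3}$ multiplying $g(b')^T+b'g^T$. We drop this term for the moment. We look for a solution in which cell $j$ at step $k$ is given by term $k+j$ of a periodic sequence. Throughout, *periodic* means of period $3$.

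**Definition 3.1.** A *$\theta$-cycle* consists of periodic sequences of numbers $a_k,u_k>0$, real vectors $b_k\ne0$ and real matrices $Q_k>0$ such that

$$2\theta^3b_k^Tb_{k+1}=|b_k|^2,\tag{3.2}$$

$$\theta^3Q_kb_{k+1}+(\theta Q_{k+1}-Q_k)b_k=\theta^4a_{k+1}g,\tag{3.3}$$

$$\theta(Q_kQ_{k+1}+Q_{k+1}Q_k)-Q_k^2=\theta^2\sum_{l=0}^2u_{k+1+l}S_l,\tag{3.4}$$

$$2\theta^2u_ku_{k+1}-u_k^2=\theta^4a_{k+1}.\tag{3.5}$$

Every basic equation has a constant $2^{-1/3}$-cycle: take $u=1$ and solve (3.5), (3.4) and (3.3) in turn for $a$, $Q$ and $b$.

For the rest of this section we fix $\theta\in(2^{-1/3},1)$. We will first solve the equations with complex numbers in place of $b_k$ and $Q_k$, and then imitate these numbers by real vectors and positive definite matrices.

**Lemma 3.2.** *Let $\mu_0,\mu_1,\mu_2>0$ and $\lambda>1$. There is exactly one $r_0>0$ for which the recursion $r_{k+1}=r_k+\mu_k/r_k$ gives $r_3=\lambda r_0$. It depends continuously on $\mu_0,\mu_1,\mu_2,\lambda$.*

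*Proof.* The derivative of $\log r_{k+1}$ with respect to $\log r_k$ lies in $(-1,1)$. So $\log(r_3/r_0)$ has a negative derivative with respect to $\log r_0$. Its limits as $r_0\to0$ and $r_0\to\infty$ are $\infty$ and $0$. □

Applying the lemma to $r_k=(2\theta^2)^ku_k$, we see that each positive periodic sequence $a$ determines a unique positive periodic solution $u$ of (3.5), continuously in $a$. If $a$ is not constant, neither is $u$. The $3\times3$ matrix $(u_{k+1+l})$ is then invertible, since its determinant is $\pm(u_0^3+u_1^3+u_2^3-3u_0u_1u_2)$. In that case the identities

$$2\theta\operatorname{Re}(\bar q_kq_{k+1})-|q_k|^2=\theta^2\sum_{l=0}^2u_{k+1+l}\,\phi_l(q)\tag{3.6}$$

define Hermitian forms $\phi_l(q)=\sum_{i,j=0}^2\gamma^l_{ij}q_i\bar q_j$ on periodic complex sequences $q$. Their coefficient matrices are real, symmetric and continuous in $a$. Equation (3.4) is equivalent to

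$$S_l=\sum_{i,j}\gamma^l_{ij}Q_iQ_j.\tag{3.7}$$

The scalar version of (3.3) is

$$\theta^3q_ky_{k+1}+(\theta q_{k+1}-q_k)y_k=\theta^4a_{k+1}.\tag{3.8}$$

As a linear system for the periodic sequence $y$, it has determinant

$$\chi(q)=\theta^9q_0q_1q_2+\prod_{k=0}^2(\theta q_{k+1}-q_k).$$

The parameter $p$ in the next lemma will later absorb approximation errors.

**Lemma 3.3.** *There are a nonconstant positive periodic sequence $a$ and a closed ball $\mathcal B\subset\mathbb R^3$ of positive radius about $0$ with the following property. For $p\in\mathcal B$ there are periodic sequences of nonzero complex numbers $y_k$ and of real polynomials $q_k(z)$ of bounded degree, all continuous in $p$, such that*

1. *$2\theta^3\operatorname{Re}(\bar y_ky_{k+1})-|y_k|^2=p_k$ for $k=0,1,2$;*
2. *equation* (3.8) *holds with $q_k=q_k(\mathrm i)$;*
3. *$\phi_l(q(\mathrm ix))>0$ for $-1\le x\le1$ and $l=0,1,2$;*
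4. *$q_k(0)>0$, $\chi(q(0))\ne0$ and $\chi(q(\mathrm i))\ne0$.*

*Proof.* Define $\tau>0$ by $(\frac14+\tau^2)/2=\theta^9$. For $x\in[-1,1]$, let $\zeta$ be the periodic sequence with

$$\zeta_0=\tfrac12+\mathrm ix\tau,\qquad\zeta_1=\tfrac12-\mathrm ix\tau,\qquad\zeta_2=\tfrac12.$$

Then $\lambda=\zeta_0\zeta_1\zeta_2$ lies in $[1/8,\theta^9]$. Define $\tilde y_k$ for all integers $k$ by $\tilde y_0=1$ and $\tilde y_{k+1}=\zeta_k\tilde y_k$, so that

$$2\operatorname{Re}(\overline{\tilde y_k}\,\tilde y_{k+1})=|\tilde y_k|^2.\tag{3.9}$$

By Lemma 3.2 and scaling, there is a unique positive sequence with

$$r_{k+1}=r_k+\frac{\theta^{2k+2}}{|\tilde y_{k+1}|^2r_k},\qquad r_{k+3}=\frac{\theta^3}{\lambda}r_k.\tag{3.10}$$

Put

$$\tilde a_{k+1}=\frac{\theta^{2k+2}}{r_k},\qquad W_k=\sum_{j\le k}\frac{\tilde a_j}{\tilde y_{j-1}\overline{\tilde y_j}},\qquad\tilde q_k=\overline{\tilde y_k}\,W_k.$$

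The series converges, because its terms are multiplied by $\lambda/\theta^3<1$ when $j$ decreases by $3$. By (3.9), twice the real part of term $j$ is $\tilde a_j/|\tilde y_j|^2=r_j-r_{j-1}$. Hence $2\operatorname{Re}W_k=r_k$. Using (3.9) again, we find

$$\tilde q_k(\tilde y_{k+1}-\tilde y_k)+\tilde q_{k+1}\tilde y_k=\tilde y_k\overline{\tilde y_{k+1}}\,(W_{k+1}-W_k)=\tilde a_{k+1}.\tag{3.11}$$

Thus $\tilde q_{k+1}=\bar\zeta_k\tilde q_k+\tilde a_{k+1}/\tilde y_k$, and

$$2\operatorname{Re}(\overline{\tilde q_k}\,\tilde q_{k+1})-|\tilde q_k|^2=2\tilde a_{k+1}\operatorname{Re}W_k=\theta^{2k+2}.\tag{3.12}$$

The functions $f_k(x)=\theta^{-k}\tilde q_k$ are periodic in $k$ and continuous in $x$. They satisfy $f_k(-x)=\overline{f_k(x)}$ and $f_k(0)>0$.

From now on, $\zeta,\tilde y,\tilde a,r$ refer to $x=1$. The sequences $y_k=\theta^{-3k}\tilde y_k$ and $a_k=\theta^{-4k}\tilde a_k$ are periodic. Item 1 holds with $p=0$, and (3.11) gives (3.8) with $q=f(1)$. If $a$ were constant, then $r_k$ would be proportional to $\theta^{-2k}$. By (3.10), $|\tilde y_k|$ would be proportional to $\theta^{3k}$, contrary to $\zeta_2=1/2<\theta^3$. So $a$ is not constant. Comparing (3.6) with (3.12), we get

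$$\phi_l(f(x))=(u_0+u_1+u_2)^{-1}>0,\qquad-1\le x\le1.$$

We next arrange that $\chi\ne0$. As a linear system for $q$, (3.8) has determinant $(\theta^3-\theta^9)y_0y_1y_2\ne0$. Its solution $q[a]$ is linear in $a$. For $a_1=1$ and $a_0=a_2=0$, this solution satisfies $\theta q_2=\bar\zeta_1q_1$ and $\theta q_0=\bar\zeta_2q_2$, so none of its terms vanishes. In that case

$$\chi(q)=\theta^4\zeta_1\zeta_2q_1q_2/y_0\ne0.$$

The polynomial $\chi(q[a])$ is therefore not identically zero. After an arbitrarily small change of $a$, with $y$ and $f$ kept fixed, we have $\chi(q[a])\ne0$. The sequence $a$ remains positive and nonconstant, $q[a]$ is close to $f(1)$, and $\phi_l(f(x))$ remains bounded away from zero.

By the Weierstrass theorem and the symmetry of $f_k$, there are real polynomials $q_k$ with $q_k(\mathrm ix)$ uniformly close to $f_k(x)$. By adding small real polynomials of degree at most two, we can ensure that $q(\mathrm i)=q[a]$ and $\chi(q(0))\ne0$. All four items now hold for $p=0$.

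Finally, the map $\mathbb C^3\to\mathbb R^3$ defined by the left side of item 1 has a surjective derivative at $y$. Indeed, the variation $y_k\mapsto y_k(1+h_k)$ changes component $k$ by $2|y_k|^2\operatorname{Re}(\zeta_k(h_{k+1}-h_k))$ to first order. A real linear relation with coefficients $t_k$ among these three functionals would make $t_k|y_k|^2\zeta_k$ independent of $k$. This forces $t=0$, since no two of the $\zeta_k$ have a real ratio.

Item 1 can thus be solved by a continuous $y(p)$ for small $p$. We solve (3.8) for the corresponding $q$, with $a$ fixed, and add real polynomials of degree at most one to the $q_k(z)$ so that they take these values at $z=\mathrm i$. Items 3 and 4 persist on a sufficiently small ball. □

The passage from complex numbers to matrices rests on the classical fact that a nilpotent matrix can be nearly Hermitian without being small (see Kahan [9]). We need a real, skew-symmetric version.

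**Lemma 3.4.** *For every $\eta>0$ there are a real strictly lower triangular matrix $N$ and a real skew-symmetric matrix $J$ such that $\|J\|=1$ and $\|N-J\|\le\eta$.*

*Proof.* Let $T$ be of order $\ell$, with entries $1/(i-j)$ for $i>j$ and zeros elsewhere. Hilbert's inequality gives $\|T-T^T\|\le\pi$. Testing with the vector of ones shows that $t=\frac12\|T+T^T\|\ge\sum_{j<\ell}(1/j-1/\ell)$, which tends to infinity with $\ell$. Take $N=t^{-1}T\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $J=(N-N^T)/2$. Then $\|J\|=1$ and $\|N-J\|\le\pi/(2t)$. □

**Theorem 3.5.** *For every $\theta\in(2^{-1/3},1)$, some basic equation has a $\theta$-cycle.*

*Proof.* Take $a$, $\mathcal B$, $y_k$ and $q_k$ from Lemma 3.3, and let $u$ be given by (3.5). Write $G(z)=\chi(q(z))$. Cramer's rule provides real polynomials $h_k$, periodic in $k$ and continuous in $p$, with

$$\theta^3q_kh_{k+1}+(\theta q_{k+1}-q_k)h_k=\theta^4a_{k+1}G,\qquad h_k(\mathrm i)=G(\mathrm i)y_k.\tag{3.13}$$

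Let $N$ and $J$ be as in Lemma 3.4, let $m$ be their order, and choose a real unit vector $e$ with $J^2e=-e$. For a real polynomial $h$ we have $h(J)e=\operatorname{Re}h(\mathrm i)\,e+\operatorname{Im}h(\mathrm i)\,Je$. Since $e$ and $Je$ are orthonormal,

$$(h_i(J)e)^T(h_j(J)e)=|G(\mathrm i)|^2\operatorname{Re}(\bar y_iy_j).$$

The matrix $J$ is normal, with spectrum in $[-\mathrm i,\mathrm i]$. So the eigenvalues of $\sum_{i,j}\gamma^l_{ij}q_i(J)q_j(J)^T$ are values $\phi_l(q(\mathrm ix))$, and they have a positive lower bound independent of $p$ and $J$.

Replacing $J$ by $N$ changes each of our matrix polynomials by $O(\eta)$, uniformly in $p$ and $m$. We can therefore fix $\eta$ so small that the following hold for all $p\in\mathcal B$, with $P_k=q_k(N)$ and $b_k=h_k(N)e$:

- (a) $b_k\ne0$, and $\sum_{i,j}\gamma^l_{ij}P_iP_j^T>0$ for $l=0,1,2$.
- (b) The vector $\Psi(p)$ with components $(2\theta^3b_k^Tb_{k+1}-|b_k|^2)/|G(\mathrm i)|^2$ differs from $p$ by less than the radius of $\mathcal B$.

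By (3.13), the $b_k$ solve the periodic linear system

$$\theta^3P_kb_{k+1}+(\theta P_{k+1}-P_k)b_k=\theta^4a_{k+1}G(N)e.\tag{3.14}$$

This system is nonsingular. Indeed, its blocks commute, and its block determinant $G(N)$ is triangular with diagonal entries $G(0)\ne0$.

Now let $\Lambda=\operatorname{diag}(t,t^2,\dots,t^m)$ with $t>0$. Let $Q_k$ be the symmetric matrix that agrees with $\Lambda P_k$ on and below the diagonal. Since $P_k$ is lower triangular,

$$\Lambda^{-1}Q_k\to P_k,\qquad\Lambda^{-1/2}Q_k\Lambda^{-1/2}\to q_k(0)I\qquad(t\to0),$$

uniformly in $p$. Replace $P_k$ by $\Lambda^{-1}Q_k$, and redefine $b_k$ as the solution of (3.14). For a sufficiently small fixed $t$ and all $p\in\mathcal B$, the system remains nonsingular, (a) and (b) remain true, and $Q_k>0$.

By (b), the continuous map $p\mapsto p-\Psi(p)$ takes $\mathcal B$ into itself. Brouwer's theorem gives a point $p$ with $\Psi(p)=0$, which is (3.2). For this $p$, put $g=\Lambda G(N)e\ne0$. Multiplying (3.14) by $\Lambda$ gives (3.3). Define $S_l$ by (3.7), so that (3.4) holds. Since $Q_iQ_j=\Lambda P_iP_j^T\Lambda$, we have $S_l>0$ by (a). □

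## 4. Prescribing the rates of the two iterations

We first restore the term that was dropped from (3.1).

**Lemma 4.1.** *Suppose that a basic equation has a $\theta$-cycle, where $0<\theta<1$. Then $X_+=0$, and there is a structured $X_0>0$ with $\mathcal R(X_0)<0$ whose Newton sequence is structured and satisfies $\|X_k\|\asymp\theta^k$. After a shift of the index, the scaled entries of this sequence approach the cycle.*

*Proof.* Let $\xi$ denote the scaled entries of the three cells at step $k$, and put $h=\theta^k$. The scaled form of (3.1) is a square linear system for $\xi'$, with coefficients depending smoothly on $(\xi,h)$. We claim that it is nonsingular when $h=0$ and $\xi$ is on the cycle.

In cell $j$, put $v=Q^{-1}b$. Multiply the second equation by $2v^T$, evaluate the third as a quadratic form at $v$, and use the first. For the system itself and for its homogeneous version alike, the result is

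$$2\theta^2(v^Tg)\,a'=\sum_l(v^TS_lv)\,(u')^{(j+l)}.\tag{4.1}$$

The next point of the cycle satisfies (4.1) with $a'>0$ and $u'>\theta^2a'/(2u)$. In particular $v^Tg>0$. A homogeneous solution satisfies (4.1) with $u'=\theta^2a'/(2u)$. Its three numbers $a'$ therefore form a fixed vector of a nonnegative matrix that strictly decreases a positive vector. Such a matrix has spectral radius less than $1$. Hence $a'=0$, and then $u'=0$, $Q'=0$ and $b'=0$. This proves the claim.

Let $e_i$ be the deviation of $\xi$ from the cycle at step $3(i_0+i)$. Near the cycle, three steps take the form

$$e_{i+1}=Me_i+\Gamma(e_i,h_0\theta^{3i}),\qquad h_0=\theta^{3i_0},$$

where $\Gamma$ is smooth, $\Gamma(0,0)=0$ and $\partial_e\Gamma(0,0)=0$. Choose $\kappa\in(\theta^3,1)$ different from the moduli of the eigenvalues of $M$, and use the norm $\sup_{i\ge0}\kappa^{-i}|e_i|$. The operator $(e_i)\mapsto(e_{i+1}-Me_i)$ has a bounded right inverse: one sums forward for the eigenvalues of modulus less than $\kappa$ and backward for the others. On the ball of radius $\sqrt{h_0}$, the term $\Gamma$ has norm $O(h_0)$ and Lipschitz constant $O(\sqrt{h_0})$. For large $i_0$, the contraction principle gives a solution with $e_i\to0$.

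Undoing the scaling, we obtain structured matrices $Y_k$ that satisfy (1.2) for all large $k$, with $\|Y_k\|\asymp\theta^k$ and $b\ne0$ in each cell. Since $a\asymp\theta^{4k}$ and $b^TQ^{-1}b=O(\theta^{5k})$, we have $Y_k>0$ for large $k$. Also $\mathcal R(Y_k)\le0$ by (1.4).

We show that these $Y_k$ are admissible. Put $\mathcal L=\mathcal R'_0$. If $\beta(\mathcal R'_{Y_k})\ge0$, then (1.5) gives $\beta(\mathcal R'_{Y_k})=0$ and $DY_kV=0$. Hence

$$\mathcal L^*(V)=AV+VA^T+\Pi^*(V)=0.$$

Since $S_l>0$, the last diagonal entry of any cell of this equation shows that the three middle blocks of $V$ vanish. Then $AV=0$. The first diagonal entry of each cell now shows that the last diagonal entry of that cell of $V$ vanishes. So $V$ is supported on the first coordinates of the three cells. But $DY_k$ is injective there, because $b\ne0$ in each cell. This contradicts $V\ne0$. Thus $Y_k$ is admissible, and by Theorem 1.2 the sequence decreases to $X_+=0$.

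It remains to make the residual negative definite. Fix a large $k$ and let $\Delta=Y_k-Y_{k+1}\ge0$. Let $Z$ be block diagonal with cells $\operatorname{diag}(1,0,0)$. Since $DZ=0$, the matrix $X_0=Y_{k+1}+tZ$ gives the same Newton equation as $Y_{k+1}$, and

$$\mathcal R(X_0)=-\Delta D\Delta+t\mathcal L(Z).$$

This is negative definite for small $t>0$ if $\mathcal L(Z)$ is negative definite on the kernel of $D\Delta$. We check this in each cell.

Apply (3.1) to $Y_k$ and $Y_{k+1}$. The first equation gives $b\ne b'$, so $a>a'$ because $\Delta\ge0$. From $\mathcal R(Y_k)\le0$ we have $u^2\ge a$, and the last equation gives $u>u'$. Let $x=(x_1,v,x_3)$ be a nonzero real vector with $D\Delta x=0$. Then $x_3=0$, $v\ne0$, and $\Delta x=(\mu,0,0)$ for some number $\mu$. Since $x^T\mathcal R(Y_{k+1})x=0$,

$$0\ge x^T\mathcal R(Y_k)x=x^T\mathcal L(\Delta)x=2\mu\,g^Tv+\sum_l(u-u')^{(j+l)}v^TS_lv.$$

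Hence $\mu\,g^Tv<0$. In particular $\Delta x\ne0$, so $\mu x_1=x^T\Delta x>0$. It follows that $x^T\mathcal L(Z)x=2x_1g^Tv<0$, as required. □

We can now prove the main result.

**Theorem 4.2.** *Let $\theta,\rho\in(2^{-1/3},1)$. For some $n$ there are an equation* (1.1) *with real data, $C=0$ and $\Pi(X)=\sum_iB_i^TXB_i$, and a real admissible matrix $X_0>0$ with $\mathcal R(X_0)<0$, such that the following are true. Here $X_k^N$ and $X_k^L$ are the Newton and Lyapunov iterates from $X_0$.*

1. *$X_+=0$ and $\nu=3$.*
2. *$\|X_k^N-X_+\|\asymp\theta^k$.*
3. *$\|X_k^L-X_+\|\asymp\rho^k$.*
4. *$\min_{t\in\mathbb R}\|X_k^N+t(X_{k+1}^N-X_k^N)-X_+\|\asymp\theta^k$.*
5. *From another admissible matrix, the Newton errors for the same equation are $\asymp2^{-k/3}$.*

*Proof.* Take the basic equation of Theorem 3.5, and let $\hat X_0$ be the matrix given by Lemma 4.1 for its $\theta$-cycle. We append $d+1$ coordinates, where $d\ge1$ will be chosen later. The matrices $A$ and $D$ are replaced by $A\oplus(-\frac12I)$ and $D\oplus0$. Let $w_0,\dots,w_d$ be the new diagonal entries of $X$. We add $w_0I_m$ to the middle block of each cell of $\Pi(X)$, and give $\Pi(X)$ the new diagonal block $\operatorname{diag}(w_1,\dots,w_d,\rho^2w_d)$. Put

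$$\omega_k=\begin{cases}1+2^{-k},&0\le k<d,\\(2\rho-1)\rho^{2(k-d)},&k\ge d,\end{cases}\qquad X_0=\hat X_0\oplus s\operatorname{diag}(\omega_0,\dots,\omega_d).$$

The $\omega_k$ decrease strictly. We can therefore fix a small $s>0$, independent of $d$, such that $\mathcal R(X_0)<0$. By (1.5), $X_0$ is admissible.

*Newton's method.* If $\hat X_k$ is the Newton sequence for the basic equation, substitution in (1.2) shows that $X_k^N=\hat X_k\oplus0$ for $k\ge1$. This gives $X_+=0$ and item 2. The same argument, applied to the constant $2^{-1/3}$-cycle with a suitable $s$, gives item 5.

For item 4, it suffices by Lemma 4.1 to show that the triples $(Q_0,Q_1,Q_2)$ and $(Q_1,Q_2,Q_0)$ of the cycle are linearly independent. If they were not, $Q_k$ would be a constant matrix $Q$. By (3.3), the components of $b_k$ orthogonal to $Q^{-1}g$ would satisfy $\theta^3b_{k+1}^\perp=(1-\theta)b_k^\perp$. They would vanish, by periodicity and $\theta^3>1-\theta$. Then (3.2) would give $2\theta^3b_{k+1}=b_k$, which is impossible since $2\theta^3>1$.

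*The index.* In the basic equation, give weights $0$, $1$ and $\frac12$ to the first, middle and last coordinates of each cell. Give a matrix entry the sum of the weights of its row and column. Then $\mathcal R'_0$ raises weights by $1$, so its cube is zero. Its square is not zero, since it maps the matrix $Z$ in the proof of Lemma 4.1 to a matrix with middle blocks $2gg^T+S_0+S_1+S_2$.

In the enlarged equation, the matrices supported on the old coordinates form an invariant subspace of $\mathcal R'_0$. The eigenvalues on the quotient are $-\frac12$, $-1$ and $\rho^2-1$. Hence $\nu=3$, and item 1 is proved.

*The Lyapunov iteration.* Each $X_k^L$ is the direct sum of a structured matrix and $s\operatorname{diag}(\omega_k,\dots,\omega_{k+d})$. We now write $a_k,b_k,Q_k,u_k$ for the unscaled entries of cell $j$ of $X_k^L$. They satisfy

$$\begin{aligned}2b_k^Tb_{k+1}&=|b_k|^2,\\Q_kb_{k+1}&=(Q_k-Q_{k+1})b_k+a_{k+1}g,\\Q_kQ_{k+1}+Q_{k+1}Q_k&=Q_k^2+s\omega_kI+T_k,\\2u_ku_{k+1}&=u_k^2+a_k,\end{aligned}\tag{4.2}$$

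where $T_k=\sum_lu_k^{(j+l)}S_l+gb_{k+1}^T+b_{k+1}g^T$. By Theorem 1.2, $0\le X_{k+1}^L\le X_k^L$ and $a_k\le u_k^2$. Therefore

$$|b_{k+1}|\ge\tfrac12|b_k|>0,\qquad|b_{k+1}|^2\le a_k\|Q_k\|,\qquad u_{k+1}\le\tfrac12(u_k+\sqrt{a_k}).\tag{4.3}$$

Let $\psi_k=\operatorname{dist}(b_k,\mathbb Rg)/|b_k|$. Suppose that, for some $\gamma>0$ and $\alpha\ge0$,

$$\|Q_k/\gamma-I\|\le\kappa,\qquad\|(Q_k-Q_{k+1})/\gamma-\alpha I\|\le2\kappa.$$

The second equation in (4.2) shows that $b_{k+1}-\alpha b_k$ lies within $\kappa|b_{k+1}|+2\kappa|b_k|$ of the line $\mathbb Rg$. By (4.3),

$$\psi_{k+1}\le2\alpha\psi_k+5\kappa.\tag{4.4}$$

For $k\le d$ the cells do not depend on $d$. They are thus the initial terms of a single decreasing sequence, bounded below by $0$, which satisfies (4.2) with $\omega_k=1+2^{-k}$. Passing to the limit in (4.2), and using (4.4) with $\alpha=0$ and $\gamma=\sqrt s$, we find that

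$$a_d,\ b_d,\ u_d,\ \psi_d\to0,\qquad Q_d\to\sqrt s\,I\qquad(d\to\infty).\tag{4.5}$$

Choose $0<\kappa\le1/20$ with $2\rho^3(1-200\kappa^2)\ge1$. Then choose $\epsilon_1,\epsilon_2,\epsilon_3>0$ such that

$$\epsilon_1\sum_l\|S_l\|+2|g|\sqrt{2\epsilon_2}\,s^{1/4}\le\frac\kappa2,\qquad\sqrt{\epsilon_2}\le(2\rho^2-1)\epsilon_1,\qquad4\epsilon_3\le\rho^4|g|\epsilon_2.$$

Put $\gamma_k=\sqrt s\,\rho^{k-d}$. We claim that, in all three cells and for all $k\ge d$,

$$\|Q_k/\gamma_k-I\|\le\kappa,\quad\psi_k\le10\kappa,\quad u_k\le\epsilon_1\gamma_k^2,\quad a_k\le\epsilon_2\gamma_k^4,\quad|b_k|\le\epsilon_3\gamma_k^3.\tag{4.6}$$

By (4.5), we can fix $d$ so large that (4.6) holds for $k=d$. Assume that it holds for some $k\ge d$. Then (4.3) gives $\|T_k\|\le\kappa\gamma_k^2/2$. Write $Q_k=\gamma_k(I+H)$ and $Q_{k+1}=\gamma_{k+1}(I+H')$. Since $s\omega_k=(2\rho-1)\gamma_k^2$, the third equation in (4.2) becomes

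$$\rho(2H'+HH'+H'H)=2(1-\rho)H+H^2+T_k/\gamma_k^2.$$

Hence $2\rho(1-\kappa)\|H'\|\le2(1-\rho)\kappa+\kappa^2+\kappa/2$. As $\rho>3/4$, this gives $\|H'\|\le\kappa$.

Now (4.4), with $\gamma=\gamma_k$ and $\alpha=1-\rho<1/4$, gives $\psi_{k+1}\le10\kappa$. The cosine of the angle between the lines spanned by $b_k$ and $b_{k+1}$ is thus at least $1-200\kappa^2$. The first equation in (4.2) yields $|b_{k+1}|\le\rho^3|b_k|\le\epsilon_3\gamma_{k+1}^3$, and the second yields

$$a_{k+1}|g|\le\|Q_k\|(|b_k|+|b_{k+1}|)\le4\epsilon_3\gamma_k^4\le\epsilon_2|g|\gamma_{k+1}^4.$$

Finally, $u_{k+1}\le\frac12(\epsilon_1+\sqrt{\epsilon_2})\gamma_k^2\le\epsilon_1\gamma_{k+1}^2$ by (4.3). This proves (4.6), and item 3 follows. □

Take $\rho=4/5$, for instance. As the tolerance tends to zero, the ratio of the number of Newton steps to the number of Lyapunov steps tends to $\log(4/5)/\log\theta$, which is unbounded as $\theta\to1$. By item 4, neither a final double step nor a final step of any other length changes this limit.

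The separation over a finite number of steps survives in nonsingular equations.

**Corollary 4.3.** *For every positive integer $K$ there are an equation* (1.1) *with $C>0$ and $\mathcal R'_{X_+}$ stable, a nonempty open set of admissible matrices, and an integer $k\ge1$ such that*

$$\|X_k^L-X_+\|<\|X_{Kk}^N-X_+\|$$

*for every $X_0$ in this set.*

*Proof.* Apply Theorem 4.2 with $\rho=4/5<\theta^K$, and fix $k$ so large that the inequality holds. Replace $C=0$ by $\delta I$. For small $\delta>0$, all matrices near $X_0$ are admissible. The new maximal solution $X_+(\delta)$ lies between $0$ and $X_0$, and the derivative there is stable by (1.5). Every limit point of $X_+(\delta)$ as $\delta\to0$ is a positive semidefinite solution of the original equation, and so is $0$. The first $Kk$ iterates of both methods depend continuously on $\delta$ and $X_0$, so the strict inequality persists. □

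**Remark 4.4.** For $\nu=3$, the best possible Newton rate is $2^{-1/2}$ by Theorem 2.1 and Example 2.2, and the supremum of the linear rates over all $n$ is $1$ by Theorem 4.2. For $\nu=1$ the rate is always $1/2$. We do not know whether the behaviour in Theorem 4.2 can occur for $\nu=2$. We have not estimated the order $n$ needed in that theorem, and we do not claim that the asymptotic rate $\theta$ persists when $X_0$ is perturbed.

## References

[1] Akbari, M., Gharesifard, B., Linder, T., On the lack of monotonicity of Newton-Hewer updates for Riccati equations, arXiv:2010.15983.

[2] Damm, T., Hinrichsen, D., Newton's method for a rational matrix equation occurring in stochastic control, *Linear Algebra Appl.* **332-334** (2001), 81-109.

[3] Esparza, J., Kiefer, S., Luttenberger, M., Computing the least fixed point of positive polynomial systems, *SIAM J. Comput.* **39** (2010), 2282-2335.

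[4] Griewank, A., Osborne, M. R., Analysis of Newton's method at irregular singularities, *SIAM J. Numer. Anal.* **20** (1983), 747-773.

[5] Guo, C.-H., Iterative solution of a matrix Riccati equation arising in stochastic control, *Oper. Theory Adv. Appl.* **130** (2001), 209-221.

[6] Guo, C.-H., Lancaster, P., Analysis and modification of Newton's method for algebraic Riccati equations, *Math. Comp.* **67** (1998), 1089-1105.

[7] Guo, Z.-C., Liang, X., Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically, arXiv:2207.11220.

[8] Huang, T.-M., Kuo, Y.-C., Li, R.-C., Lin, W.-W., Numerical solutions for stochastic continuous-time algebraic Riccati equations, arXiv:2401.11774.

[9] Kahan, W., Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$, *Proc. Amer. Math. Soc.* **39** (1973), 235-241.

[10] Wonham, W. M., On a matrix Riccati equation of stochastic control, *SIAM J. Control* **6** (1968), 681-697.

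2020 Mathematics Subject Classification. Primary 15A24, 65F45; Secondary 65H10, 93E20
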